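# SHARP TIGHTNESS AND STABILITY BOUNDS FOR ROBUST SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghaoui, Oustry, and Lebret replace a semidefinite program (SDP) with linear-fractional uncertainty by an ordinary SDP. For one full perturbation block their replacement is exact and, under further hypotheses, its solution is Hölder-stable with exponent $1/2$. For several coupled blocks they show only that it is safe. We sharpen both statements. For $k$ independent real full blocks of any sizes, a point that is strictly robust at level $\cot(\pi/4k)\rho$ is feasible for their SDP at level $\rho$, and no smaller constant works. Some loss is unavoidable: with two $2\times2$ blocks, the robust feasible set may have no semidefinite representation of any size. For a strictly feasible SDP, we characterize the solutions that are stable with an exponent above $1/2$, and we determine that exponent. Under the original one-block hypotheses, exact robust solutions of an $n\times n$ problem are stable with exponent $2^{n-1}/(2^n-1)$, which is best possible for every $n$.

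**Key words.** semidefinite programming, robustness, linear-fractional representation, Hölder stability, Gaussian quadratic forms

**AMS subject classifications.** 90C22, 90C31, 93B35, 60E15

**Notation.** $\|X\|$ is the spectral norm, $\|X\|_F$ is the Frobenius norm, and $\langle X,Z\rangle=\mathbf{Tr}\,X^TZ$. Distances between matrices are Frobenius distances. $X_-$ is the negative part of a symmetric matrix $X$. The letter $C$ denotes a positive constant that may change from line to line.

## 1. Introduction

Consider the semidefinite program (SDP)

$$\text{minimize } c^Tx\ \text{ subject to }\ F(x)=F_0+\sum_{i=1}^m x_iF_i\succeq0, \tag{1}$$

with $c\ne0$ and symmetric $n\times n$ matrices $F_i$. When the data are uncertain, a robust solution must satisfy the constraint under every perturbation up to a given level.

El Ghaoui, Oustry, and Lebret [8] studied perturbations that enter in linear-fractional form. They bounded the robust problem from above by an SDP, which is exact for one full perturbation block [8, Thms. 3.1 and 3.2]. In that case they also gave conditions for the solution to be unique and Hölder-stable with exponent $1/2$ [8, Thms. 4.2 and 4.3]. We ask how much their SDP loses with several blocks, and what the true exponent is.

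For affine dependence, the first question is addressed by the matrix cube theorems of Ben-Tal, Nemirovski, and Roos [1, 2]. With real full blocks, the loss in the perturbation level is at most $\pi/2$. For linear-fractional dependence there are asymptotically exact hierarchies [15], but we know of no published bound on the loss. The closest results concern the structured singular value, that is, well-posedness of the model. There the scaling bound is exact for very few blocks [12, 19], and its gap is unbounded in general [11, 18]. For $k$ real scalar blocks, a theorem of Zhang [20] bounds this gap by $k$, and a matrix of Rump [13] shows that it can grow linearly.

We prove that, for $k$ independent real full blocks, the worst loss of the SDP of [8] is exactly $\cot(\pi/4k)$, whatever the block sizes. The constant is $1$ for one block and $1+\sqrt2$ for two. We also prove that no SDP can remove the loss in general once two blocks have size at least $2\times2$.

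On the second question, general perturbation theory gives the exponent $1/2$ under quadratic growth. It gives the exponent $1$ under additional conditions on the multipliers [5, 6, 7], and an example with exponent $2/3$ is known [5, Ex. 4.54]. For strictly feasible SDPs, we give a condition that is necessary and sufficient for an exponent above $1/2$, together with a formula for the exponent. The hypotheses of [8] imply our condition, so under them the exponent $1/2$ is never optimal for exact solutions.

Section 2 describes the model. Section 3 treats tightness and section 4 treats stability. Section 5 contains the extremal examples. Two longer proofs are placed in the appendices.

## 2. Problem definition

### 2.1. The perturbation model

A perturbation is a matrix $\Delta=\mathbf{diag}(\Delta_1,\dots,\Delta_k)\in\mathbf R^{p\times q}$ with independent blocks $\Delta_i\in\mathbf R^{p_i\times q_i}$. It is *admissible at level* $\rho=(\rho_1,\dots,\rho_k)>0$ if $\|\Delta_i\|\le\rho_i$ for all $i$. A scalar level means that all $\rho_i$ are equal. Vectors in $\mathbf R^p$ and $\mathbf R^q$ are partitioned like $\Delta$.

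The perturbed constraint matrix is

$$\mathbf F(x,\Delta)=F(x)+L\Delta(I-D\Delta)^{-1}R(x)+\big(L\Delta(I-D\Delta)^{-1}R(x)\big)^T,$$

where $R(x)=R_0+\sum x_iR_i$. No block structure is required of $F,L,R,D$.

The robust feasible set $\mathcal X_\rho$ consists of those $x$ for which $\det(I-D\Delta)\ne0$ and $\mathbf F(x,\Delta)\succeq0$ for all admissible $\Delta$. Replacing $\succeq$ by $\succ$ defines the set $\mathcal X^\circ_\rho$ of *strictly robust* points. We write $\mathrm{val}(\rho)$ for the infimum of $c^Tx$ over $\mathcal X_\rho$.

When $x$ is fixed we omit it. If $\det(I-D\Delta)\neq0$, each equation on the left below has a unique solution for given $\xi\in\mathbf R^n$, and

$$v=\Delta(R\xi+Dv)\quad\Longrightarrow\quad \xi^T\mathbf F(\Delta)\xi=\xi^TF\xi+2\xi^TLv, \tag{2}$$

$$w=\Delta^T(L^T\xi+D^Tw)\quad\Longrightarrow\quad \xi^T\mathbf F(\Delta)\xi=\xi^TF\xi+2\xi^TR^Tw. \tag{3}$$

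### 2.2. The approximating SDP

For $\tau\in\mathbf R^k$, let $\mathcal F(x,\tau)$ be the symmetric matrix of the quadratic form

$$(\xi,w)\mapsto\xi^TF(x)\xi+2w^TR(x)\xi+\sum_{i=1}^k\tau_i\Big(\rho_i^{-2}\|w_i\|^2-\|(L^T\xi+D^Tw)_i\|^2\Big). \tag{4}$$

Let $\mathcal Y_\rho$ be the set of $x$ such that $\mathcal F(x,\tau)\succ0$ for some $\tau>0$. For our structure, the SDP of [8, Thm. 3.2] computes

$$\mathrm{sdp}(\rho)=\inf\{c^Tx: x\in\mathcal Y_\rho\}.$$

If $\Delta$ is admissible and $w$ solves the equation in (3), the sum in (4) is nonpositive. For $x\in\mathcal Y_\rho$, the choice $\xi=0$ then gives $\det(I-D\Delta)\ne0$, and general $\xi$ gives $\mathbf F(x,\Delta)\succ0$. This is the known inclusion $\mathcal Y_\rho\subseteq\mathcal X_\rho^\circ$.

## 3. Tightness of the approximating SDP

### 3.1. Two lemmas

The first lemma is proved in Appendix A.

**Lemma 3.1.** *Let $v,w$ be jointly Gaussian centered vectors, of any dimensions, with $\mathbf E\|v\|^2=\mathbf E\|w\|^2$. For $0<\theta<\pi/4$,*

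$$\mathbf P\big(\|v\|>\cot\theta\,\|w\|\big)+\mathbf P\big(\|w\|>\cot\theta\,\|v\|\big)\le \frac{4\theta}{\pi}.$$

It matters that the two tails are added, since one tail alone can exceed $2\theta/\pi$.

The second lemma adapts the optimal scaling argument for the structured singular value [12]. For $F\succ0$, define

$$M=\begin{bmatrix}L^T\\R\end{bmatrix}F^{-1}\begin{bmatrix}L&R^T\end{bmatrix}-\begin{bmatrix}0&D^T\\D&0\end{bmatrix}.$$

**Lemma 3.2.** *Let $\rho=1$, $F=F(x)\succ0$, and $x\notin\mathcal Y_1$. The triple $(L,R,D)$ can be replaced by one with the same functions $\det(I-D\Delta)$ and $\mathbf F(\Delta)$, so that the following holds. For some $\gamma\ge1$ there is a nonzero centered Gaussian vector $z=(v,w)$ with*

$$Mz=\gamma z,\qquad \mathbf E\|v_i\|^2=\mathbf E\|w_i\|^2\quad(i=1,\dots,k).$$

*Proof.* For $t\in\mathbf R^k$ put $E_t=\mathbf{diag}(e^{t_i}I_{p_i})$ and $E'_t=\mathbf{diag}(e^{-t_i}I_{q_i})$. Since $E_t\Delta E_t'=\Delta$, the triple

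$$(L_t,R_t,D_t)=(LE_t,\ E_t'R,\ E_t'DE_t)$$

gives the same two functions of $\Delta$. Its matrix is $M_t=K_tMK_t$, where $K_t=\mathbf{diag}(E_t,E_t')$.

Consider the quadratic form

$$\xi^TF\xi+2\xi^T(Lv+R^Tw)+2w^TDv+\|v\|^2+\|w\|^2.$$

Minimizing over $\xi$ gives the form of $I-M$. Minimizing over $v$ gives (4) with all $\tau_i=1$. Applied to the scaled triple, this shows that $M_t\prec I$ if and only if $\mathcal F(x,\tau)\succ0$ for $\tau_i=e^{2t_i}$. Hence

$$\gamma:=\inf_t\lambda_{\max}(M_t)\ge1.$$

We have $\mathbf{Tr}\,M_t=\|F^{-1/2}L_t\|_F^2+\|F^{-1/2}R_t^T\|_F^2\ge0$. Along a minimizing sequence, therefore, $M_t$, $L_t$, and $R_t$ are bounded, and so is $D_t$. Replace $(L,R,D)$ by a limit point. By continuity, the two functions of $\Delta$ are unchanged, and now

$$\gamma=\lambda_{\max}(M)\le\lambda_{\max}(K_tMK_t)\quad\text{for all }t.$$

The derivative of the right-hand side at $0$ in the direction $t$ is the maximum of

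$$2\gamma\sum_it_i\big(\|v_i\|^2-\|w_i\|^2\big)$$

over unit eigenvectors $(v,w)$ for $\gamma$. It is nonnegative for every $t$. By separation, $0$ is a convex combination of the vectors $(\|v_i\|^2-\|w_i\|^2)_{i\le k}$. Let $z^j$ be the eigenvectors in this combination and $\mu_j$ their weights. Take $z=\sum_j\sqrt{\mu_j}\,g_jz^j$, with independent standard normal $g_j$. ∎

### 3.2. The optimal factor

For $\kappa\in\mathbf R^k$ with $\kappa>0$, write $\kappa\rho=(\kappa_1\rho_1,\dots,\kappa_k\rho_k)$.

**Theorem 3.1.** *Fix $n$, $k$, and the block sizes. The inclusion $\mathcal X^\circ_{\kappa\rho}\subseteq\mathcal Y_\rho$ holds for all data and all levels $\rho$ if and only if*

$$\sum_{i=1}^k\operatorname{arccot}\kappa_i\le\frac\pi4. \tag{5}$$

*Proof.* Necessity is shown in section 5.1. For sufficiency, absorb the $\rho_i$ into the columns of $L$ and $D$, so that $\rho=1$.

Suppose $x\in\mathcal X^\circ_\kappa\setminus\mathcal Y_1$. Then $F\succ0$. By compactness, $x$ remains strictly robust if the $\kappa_i$ are slightly increased, so we may assume that (5) is strict.

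Apply Lemma 3.2. By Lemma 3.1 and the union bound, some nonzero value $(v,w)$ of $z$ satisfies

$$\|v_i\|\le\kappa_i\|w_i\|\quad\text{and}\quad\|w_i\|\le\kappa_i\|v_i\|\qquad(i=1,\dots,k). \tag{6}$$

Put $\xi=-F^{-1}(Lv+R^Tw)$. The eigenvalue equation becomes

$$L^T\xi+D^Tw=-\gamma v,\qquad R\xi+Dv=-\gamma w.$$

By (6), $v_i$ and $w_i$ vanish together. In that case put $\Delta_i=\Delta_i'=0$. Otherwise put

$$\Delta_i=-\frac{v_iw_i^T}{\gamma\|w_i\|^2},\qquad \Delta'_i=-\frac{v_iw_i^T}{\gamma\|v_i\|^2}.$$

By (6) and $\gamma\ge1$, both perturbations are admissible at level $\kappa$. The vector $v$ solves the equation in (2) for $\Delta$, and $w$ solves the equation in (3) for $\Delta'$. Thus

$$\xi^T\mathbf F(\Delta)\xi+\xi^T\mathbf F(\Delta')\xi=2\xi^T(F\xi+Lv+R^Tw)=0.$$

Both matrices are positive definite, so $\xi=0$. Uniqueness in (2) and (3) gives $v=w=0$, a contradiction. ∎

**Corollary 3.1.** *Let $\kappa=\cot(\pi/4k)$. Then $\mathcal X^\circ_{\kappa\rho}\subseteq\mathcal Y_\rho\subseteq\mathcal X^\circ_\rho$, and no smaller $\kappa$ has this property for all data. If $\mathcal X^\circ_{\kappa\rho}\ne\emptyset$, then*

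$$\mathrm{val}(\rho)\le\mathrm{sdp}(\rho)\le\mathrm{val}(\kappa\rho).$$

The last assertion holds because $\mathbf F$ is affine in $x$, so a nonempty $\mathcal X^\circ_{\kappa\rho}$ is dense in $\mathcal X_{\kappa\rho}$. For $k=1$ we recover the strict form of [8, Thm. 3.1].

### 3.3. Exact reformulations

A larger SDP cannot restore exactness in general. The following theorem is proved in Appendix B.

**Theorem 3.2.** *Let $n=8$, $L=[I_4\ \ 0]^T$, $R=[0\ \ I_4]$, $D=0$, and $\rho=1$, with two $2\times2$ blocks. Let the decision variable be the symmetric matrix $F$ itself. Then $\mathcal X_1$ is not a projection of the solution set of any linear matrix inequality.*

Padding with zeros gives such an example for every structure in which at least two blocks satisfy $\min(p_i,q_i)\ge2$.

## 4. Regularity of robust solutions

We first treat a general SDP,

$$\text{minimize } d^Ty\ \text{ subject to }\ \mathcal F(y)=\mathcal F_0+\mathcal Ay\succeq0, \tag{7}$$

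where $\mathcal A$ is linear. In section 4.3 we take $y=(x,\tau)$ and $d=(c,0)$.

### 4.1. Hypotheses

Assume that (7) is strictly feasible and has a solution $\bar y$. Put $\bar X=\mathcal F(\bar y)$, and let $\Pi$ be the orthogonal projector onto $\ker\bar X$.

A matrix $Z$ is dual feasible if $Z\succeq0$ and $\mathcal A^*Z=d$. The dual solutions form the nonempty compact convex set $\Lambda$ of dual feasible $Z$ with $\langle\bar X,Z\rangle=0$. Our condition is:

**(N)** If $Z\in\Lambda$, $(\mathcal Ah)Z=0$, and $\Pi(\mathcal Ah)\Pi\succeq0$, then $h=0$.

This is the usual second-order sufficient condition [5], imposed at each multiplier separately.

Next let

$$\varphi(\delta)=\inf\{\langle\bar X,Z\rangle: Z\text{ dual feasible},\ \operatorname{dist}(Z,\Lambda)\ge\delta\}.$$

Strict feasibility makes the dual level sets compact, so $\varphi(\delta)>0$ for $\delta>0$. The function $\varphi$ is semialgebraic. Unless it is identically infinite, it is therefore asymptotic to a positive multiple of some power $\delta^{b_0}$ as $\delta\downarrow0$ [4]. The *dual growth order* is $b=\max(b_0,2)$, with $b=2$ in the infinite case.

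Finally, let $\omega(\eta,\epsilon)$ be the supremum of $\|y-\bar y\|$ over all feasible $\epsilon$-suboptimal points $y$ of all problems whose data lie within $\eta$ of $(d,\mathcal F_0,\mathcal A)$.

### 4.2. The exact exponent

**Theorem 4.1.** *Let (7) be strictly feasible with solution $\bar y$, and let $\eta,\epsilon\ge0$ be sufficiently small.*

(a) *If* (N) *fails, then $\omega(\eta,0)\ge\eta^{1/2}/C$.*

(b) *If* (N) *holds, then $\bar y$ is the unique solution, and*

$$\omega(\eta,\epsilon)\le C(\eta^\alpha+\epsilon^{1/2}),\qquad \omega(\eta,0)\ge\eta^\alpha/C,\qquad\text{where }\ \alpha=\frac b{2(b-1)}\in\Big(\frac12,1\Big].$$

*In particular, $\omega(\eta,0)=O(\eta)$ if and only if* (N) *holds and $b=2$.*

*Proof of (a).* Let $Z$ and $h\ne0$ violate (N). A Schur complement gives $\bar X+t\mathcal Ah\succeq-Ct^2I$ for small $t>0$. This matrix annihilates the range of $Z$. If $P$ is the projector onto $\ker Z$, then $\bar X+t\mathcal Ah+Ct^2P$ is positive semidefinite and complementary to $Z$. Hence $\bar y+th$ is optimal when $\mathcal F_0$ is replaced by $\mathcal F_0+Ct^2P$.

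*Proof of (b). Step 1: preliminaries.* If $\bar y+h$ is optimal, feasibility and complementarity give the premises of (N). So $h=0$.

A fixed strictly feasible point stays uniformly strictly feasible for nearby data. Each nearby problem thus has a feasible point $y'$ within $O(\eta)$ of $\bar y$. Its feasible points with objective at most $\epsilon$ above that of $y'$ converge uniformly to $\bar y$ as $\eta,\epsilon\to0$. Otherwise convexity would give such points at a fixed distance from $\bar y$, and their limit would be a second solution.

Consequently nearby problems have solutions. By strict feasibility they also have uniformly bounded dual solutions and no duality gap. These dual solutions approach $\Lambda$, since their limits satisfy the optimality conditions.

By (N) and compactness, for all $h$ and all $Z$ near $\Lambda$,

$$\|h\|\le C\big(\|(\mathcal Ah)Z\|_F+\|(\Pi(\mathcal Ah)\Pi)_-\|_F\big). \tag{8}$$

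*Step 2: the primal error.* Let $y=\bar y+h$ be $\epsilon$-suboptimal for a nearby problem, with constraint matrix $X\succeq0$. Let $Z$ be a dual solution of that problem. Then

$$X=\bar X+\mathcal Ah+O(\eta),\qquad \mathcal A^*Z=d+O(\eta),\qquad\langle X,Z\rangle\le\epsilon.$$

Let $\bar Z$ be the point of $\Lambda$ nearest to $Z$, and put

$$\delta=\|Z-\bar Z\|_F,\qquad G=\langle X,\bar Z\rangle+\langle\bar X,Z\rangle+\eta^2.$$

Expanding $\langle X-\bar X,Z-\bar Z\rangle$ gives

$$G\le\epsilon+C\eta(\|h\|+\delta+\eta). \tag{9}$$

In particular $G\le1$ for small $\eta,\epsilon$. Moreover,

$$(\mathcal Ah)\bar Z=X\bar Z+O(\eta),\qquad \|X\bar Z\|_F\le C\langle X,\bar Z\rangle^{1/2},\qquad \Pi(\mathcal Ah)\Pi=\Pi X\Pi+O(\eta).$$

Thus (8), applied at $\bar Z$, yields

$$\|h\|\le CG^{1/2}. \tag{10}$$

*Step 3: the dual error.* We make $Z$ dual feasible for (7) while keeping $\langle\bar X,Z\rangle$ of order $G$. Consider the compact convex set

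$$\{\mathcal A^*(EZ+ZE^T+W):\ \|E\|_F\le1,\ \|W\|_F\le1,\ W=\Pi W\Pi\succeq0\}.$$

Its support function at $-h$ is $2\|(\mathcal Ah)Z\|_F+\|(\Pi(\mathcal Ah)\Pi)_-\|_F$. By (8), the set contains a fixed ball about $0$. We can therefore choose $E$ and $W=\Pi W\Pi\succeq0$, both $O(\eta)$, so that

$$Z_1=(I+E)Z(I+E)^T+W\succeq0$$

satisfies $\mathcal A^*Z_1=d+r$ with $r=O(\eta^2)$. Since $\langle\bar X,W\rangle=0$,

$$\langle\bar X,Z_1\rangle=\|\bar X^{1/2}(I+E)Z^{1/2}\|_F^2\le CG.$$

The vector $d$ is interior to the image of the semidefinite cone under $\mathcal A^*$. Otherwise some $h\ne0$ would satisfy $\mathcal Ah\succeq0$ and $d^Th\le0$, contradicting uniqueness. So if $r\ne0$, then for $\lambda=C\|r\|$ there is a bounded $Z_2\succeq0$ with $\mathcal A^*Z_2=d-r/\lambda$. Put $Z'=(Z_1+\lambda Z_2)/(1+\lambda)$, or $Z'=Z_1$ if $r=0$.

The matrix $Z'$ is dual feasible, $Z'-Z=O(\eta)$, and $\langle\bar X,Z'\rangle\le CG$. By the definition of $b$,

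$$\delta\le C(\eta+G^{1/b})\le CG^{1/b}.$$

Now (9) and (10) give $G\le\epsilon+C\eta G^{1/b}$. Hence $G\le C(\epsilon+\eta^{b/(b-1)})$, and (10) proves the upper bound.

*Step 4: the lower bound.* If $b=2$, replace $\mathcal F_0$ by $\mathcal F_0-\mathcal Ah$. This moves the solution by $h$.

Let $b>2$. For each small $\delta$ there is a dual feasible $Z$ with $\operatorname{dist}(Z,\Lambda)\ge\delta$ and $\langle\bar X,Z\rangle\le C_0\delta^b$. Let $\bar Z$ be its projection on $\Lambda$, and put

$$N=\frac{Z-\bar Z}{\|Z-\bar Z\|_F},\qquad t=2C_0\delta^{b-1}.$$

Choose any uniformly bounded symmetric $U$ with $\Pi U\Pi=\Pi N\Pi$, for instance $U=N$. Replace $\mathcal F_0$ by $\mathcal F_0-tU$. The new dual problem maximizes

$$J(Y)=t\langle U,Y-\bar Z\rangle-\langle\bar X,Y\rangle$$

over the old dual feasible set.

For bounded $Y\succeq0$ we have $Y-\Pi Y\Pi=O(\langle\bar X,Y\rangle^{1/2})$. Hence

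$$\langle U,Y-\bar Z\rangle=\langle N,Y-\bar Z\rangle+O(\langle\bar X,Y\rangle^{1/2}).$$

It follows that $J(Z)\ge t\delta(1/2-o(1))$.

Let $y_t,Z_t$ solve the new primal and dual problems, and put $g=\langle\bar X,Z_t\rangle$. Since $N$ is an outer normal to $\Lambda$ at $\bar Z$,

$$J(Z_t)\le t\operatorname{dist}(Z_t,\Lambda)+Ct\sqrt g-g\le t\operatorname{dist}(Z_t,\Lambda)+Ct^2.$$

As $t=o(\delta)$, we get $\operatorname{dist}(Z_t,\Lambda)\ge\delta/3$, and so $g\ge\delta^b/C$.

The new constraint matrix $X_t$ satisfies $X_tZ_t=0$. Since $\bar X\preceq C\bar X^2$,

$$g\le C\|(\bar X-X_t)Z_t^{1/2}\|_F^2\le C(\|y_t-\bar y\|+t)^2.$$

Finally $t=o(\delta^{b/2})$, so $\|y_t-\bar y\|\ge\delta^{b/2}/C\ge t^\alpha/C$. ∎

### 4.3. One full block

Take $k=1$, $\rho=1$, and $\|D\|<1$. Besides strict feasibility (H1) and inf-compactness (H2), the regularity results of [8] assume:

**H3.** (a) The nullspace of $\lambda R_0+\sum x_iR_i$ is the same proper subspace for all $(\lambda,x)\ne0$. (b) For every $x$, $\ker L^T\cap\ker R(x)=\{0\}$.

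We need Sturm's error bound [16]. Let $\mathcal L$ be an affine space of symmetric matrices that meets the semidefinite cone. A *facial reduction sequence* starts from the whole space $V_0$. Step $j$ uses a matrix $Y_j$, orthogonal to all of $\mathcal L$, whose compression to $V_{j-1}$ is nonzero and positive semidefinite, with kernel $V_j$. If some sequence of length $\ell$ cannot be extended, then on bounded sets of matrices $Z\succeq0$,

$$\operatorname{dist}\big(Z,\{Y\in\mathcal L:Y\succeq0\}\big)\le C\operatorname{dist}(Z,\mathcal L)^{2^{-\ell}}.$$

**Theorem 4.2.** *In this setting, suppose that the problem of minimizing $c^Tx$ subject to $\mathcal F(x,\tau)\succeq0$ is strictly feasible, has a solution, and satisfies* H3. *Then* (N) *holds, and the exact exponent $\alpha$ of $(x,\tau)$ satisfies*

$$\alpha\ge\frac{2^{\ell-1}}{2^\ell-1},\qquad \ell=\min(m+1,n).$$

*The lower bound on $\omega$ in Theorem 4.1(b) is attained by perturbing $F_0$ and $R_0$ alone.*

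*Proof.* Let $(\bar x,\bar\tau)$ be a solution. Since $R(\bar x)\ne0$, we have $\bar\tau>0$.

Suppose that $Z\in\Lambda$ and $(\mathcal Ah)Z=0$, with $h=(h_x,h_\tau)\ne0$. For $(\xi,w)$ in the range of $Z$, put $v=L^T\xi+D^Tw$. The second block rows of $\bar XZ=0$ and $(\mathcal Ah)Z=0$ give

$$R(\bar x)\xi+\bar\tau(w-Dv)=0,\qquad (R(h_x)-R_0)\xi+h_\tau(w-Dv)=0.$$

Eliminating $w-Dv$ shows that $\xi$ is annihilated by the matrix of H3(a) with coefficients $(-h_\tau,\ \bar\tau h_x-h_\tau\bar x)\ne0$. Hence $R(\bar x)\xi=0$ and $w=Dv$.

The dual constraint for $\tau$ says that $\|w\|^2-\|v\|^2$ sums to zero over a rank-one decomposition of $Z$. Since $\|D\|<1$, each term has $v=w=0$, and so $L^T\xi=0$. By H3(b), $\xi=0$. Thus $Z=0$, contradicting $c\ne0$. This proves (N).

The lower right block of $\bar X$ is positive definite, so $\ker\bar X$ projects injectively onto the $\xi$-coordinates. In particular $\dim\ker\bar X\le n$. It also follows that the matrix $U$ of Step 4 can be supported in the block of $F_0$. When $b=2$, a translation of $x$ changes only $F_0$ and $R_0$.

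Apply facial reduction to $\mathcal L=\{Z:\mathcal A^*Z=d,\ \langle\bar X,Z\rangle=0\}$, beginning with $Y_1=\bar X$. Each later step lowers $\dim V_j$, which stays positive because $0\notin\Lambda$. So there are at most $n$ steps.

On $V_1$, the later matrices have the form $\mathcal Ah_j$ with $d^Th_j=0$. The $h_j$ are linearly independent, since $\mathcal Ah_j$ has nonzero compression to $V_{j-1}$ and its predecessors do not. So there are also at most $m+1$ steps. Sturm's bound gives $b\le2^\ell$. ∎

*Remark.* For data of class $\mathcal C^1$ in a parameter $u$, every $\epsilon$-suboptimal point satisfies

$$\|x-x(0)\|\le C\big(\|u\|^\alpha+\epsilon^{1/2}\big).$$

Taking $\epsilon=O(\|u\|)$ recovers [8, Thm. 4.3], and taking $\epsilon=0$ improves it. Quadratic growth alone would not give the improvement. For example, minimize $y_2$ subject to $y_2\ge y_1^2$ and $y_2\ge u$. Quadratic growth holds at $u=0$, yet $(\sqrt u,u)$ is optimal for $u>0$.

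## 5. Examples

### 5.1. Necessity of the angle condition

Take $n=1$, scalar blocks $\delta_i$, $F=1$, and $L^T=R=(1,\dots,1)^T$. Let $D$ be upper triangular, with ones on the diagonal and twos above it. (The matrix $D-RL$ is Rump's sign matrix [13].)

Put $u_i=\xi+2\sum_{j\le i}w_j$. Then

$$w_i=\frac{u_i-u_{i-1}}2,\qquad (L^T\xi+D^Tw)_i=\frac{u_i+u_{i-1}}2,\qquad \xi^2+2w^TR\xi=u_0u_k.$$

From (3),

$$\mathbf F(\Delta)=\prod_i\frac{1+\delta_i}{1-\delta_i},\qquad\det(I-D\Delta)=\prod_i(1-\delta_i).$$

The constraint is thus strictly robust whenever all levels are below $1$.

Suppose (5) fails. Choose $0<\theta_i<\operatorname{arccot}\kappa_i$ with $\sum\theta_i=\pi/4$, and let $\rho_i=\tan\theta_i$. Then $\kappa_i\rho_i<1$.

Put $\phi_i=2\sum_{j\le i}\theta_j$. The values of (4) at $u=(\cos\phi_i)_i$ and at $u=(\sin\phi_i)_i$ add up to

$$\cos\phi_k+\sum_i\tau_i\big(\rho_i^{-2}\sin^2\theta_i-\cos^2\theta_i\big)=0.$$

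So $\mathcal F$ is not positive definite for any $\tau$. For other sizes, take $F=I$ and pad $L,R,D$ with zeros. This completes the proof of Theorem 3.1.

### 5.2. Repeated parameters

Theorem 3.1 does not extend to repeated scalar blocks. The obstruction is the familiar one that the multipliers also certify noncommuting parameters.

Let $\Delta=\mathbf{diag}(\delta_1I_2,\delta_2I_2)$, $F=1$, and $R=e_4$. Choose $L,D$ so that $v=L^T\xi+D^Tw=(\xi,w_1,w_2,w_3)$. Then $\mathbf F=1+2\delta_1^2\delta_2^2$ is positive at every level.

The test of [8, Thm. 3.2] requires positivity of

$$\xi^2+2\xi w_4+\rho^{-2}w^TSw-v^TSv+2v^TGw,$$

with block-diagonal $S\succ0$ and $G=-G^T$. Positivity persists when the variables are vectors in $\mathbf R^2$ and products are inner products.

Take a unit vector $\xi$, and let $P_1,P_2$ project onto the lines at angles $\pm\pi/3$ from $\xi$. Set $w_j=\rho P_1v_j$ for $j=1,2$ and $w_j=\rho P_2v_j$ for $j=3,4$. The $G$-term vanishes, and the $S$-terms have nonpositive sum. Hence

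$$0<1+2\rho^4\xi^TP_2P_1\xi=1-\rho^4/4.$$

The test therefore fails for all $\rho\ge\sqrt2$.

### 5.3. Sharpness of the exponent

We show that the exponent $2^{n-1}/(2^n-1)$ is attained by $x$ itself. For $n=1$ a translation suffices, so let $m=n\ge2$. The construction uses a chain of the kind found in [16].

Take $L=I$, $R(x)=(1,x^T)^T\otimes I$, $D=0$, and $\rho=1$. Then H3 holds, and by [8, sect. 5.1] the robust constraint is

$$F(x)\succeq2\sigma(x)I,\qquad \sigma(x)=\sqrt{1+\|x\|^2}.$$

We minimize $x_n$, with $F_0=2I$, $F_1=e_1e_1^T$, $F_n=3I$, and

$$F_j=e_je_j^T-\tfrac12(e_{j-1}e_n^T+e_ne_{j-1}^T)\qquad(1<j<n).$$

The point $e_n$ is strictly feasible. The $(n,n)$ entry of the constraint reads $2+3x_n\ge2\sigma(x)$. So the level sets are bounded and the solution is $x=0$.

For small $\zeta>0$, define $z,a\in\mathbf R^n$ by $z_1=\zeta$, $a_1=\zeta^2$, $z_n=1$, $a_n=0$, and

$$a_{j+1}=2a_jz_j,\qquad z_{j+1}=\sqrt{z_j+a_{j+1}}\qquad(1\le j\le n-2).$$

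For $j<n$ we have $z^TF_jz=a_j$. By induction, $z_j$ is of order $\zeta^{2^{1-j}}$ and $a_j$ is of order $\zeta^{4-2^{2-j}}$. Put

$$x=\frac{a}{\sqrt{4\|z\|^4-\|a\|^2}},\qquad X=\sum_{j<n}x_j(e_j-z_je_n)(e_j-z_je_n)^T.$$

Then $X\succeq0$, $Xz=0$, and $X=F(x)+U-2\sigma(x)I$, where

$$U=-x_{n-1}z_{n-1}(e_{n-1}e_n^T+e_ne_{n-1}^T)+\Big(\sum_{j<n}x_jz_j^2\Big)e_ne_n^T+2(\sigma(x)-1)I.$$

Replace $F_0$ by $F_0+U$. The concave function

$$x'\mapsto z^T\big(F(x')+U-2\sigma(x')I\big)z$$

is nonnegative on the new feasible set. It vanishes at $x$, where its gradient is $3\|z\|^2e_n$. Hence $x$ is optimal.

The last two terms of $U$ are $O(\zeta^4)$, so $\|U\|$ is of order $\zeta^{4-2^{2-n}}$. Since $\|x\|$ is of order $\zeta^2$, it is of order $\|U\|^{2^{n-1}/(2^n-1)}$.

## 6. Conclusions

For independent real full blocks, the SDP of [8] loses exactly the factor $\cot(\pi/4k)$ in the worst case. Already for two $2\times2$ blocks, no SDP is exact in general. For one block under H1–H3, the worst stability exponent of exact solutions is $2^{n-1}/(2^n-1)$.

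Two questions remain. Can an SDP of polynomial size approach the factor $1$ for fixed $k$? Is there an exact SDP when every block is a single row or column, a case that Theorem 3.2 does not cover?

## Appendix A. Proof of Lemma 3.1

Gaussian rounding is standard in this subject [1, 10], and a union bound with arctangents for scalar ratios appears in [20]. Varying the weights of an extremal quadratic form is in the spirit of Székely and Bakirov [17].

Put $s=\tan^2\theta\in(0,1)$. Write $\|v\|^2=g^TPg$ and $\|w\|^2=g^TQg$, with $g$ standard normal and $P,Q\succeq0$. The case of zero traces is trivial, so let $\mathbf{Tr}\,P=\mathbf{Tr}\,Q=1$. With $B_1=P-sQ$ and $B_2=Q-sP$, we must bound

$$\mathbf P(g^TB_1g<0)+\mathbf P(g^TB_2g<0).$$

*Step 1: reduction to independent forms.* Let $u,u',r,r'$ list, in decreasing order, the positive parts of the eigenvalues of $B_1,-B_1,B_2,-B_2$. Write $|\cdot|$ for the sum of the entries of a vector.

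Since $-B_1\preceq sB_2$ and $-B_2\preceq sB_1$, we have $u'\le sr$ and $r'\le su$. Since $-B_1\preceq sQ$, we have $|u'|\le s$, and so

$$|u|=1-s+|u'|\ge|u'|/s.$$

Likewise $|r|\ge|r'|/s$. We can therefore choose vectors $a,b$ with

$$r'/s\le a\le u,\qquad u'/s\le b\le r,\qquad |a|=|b|=\min(|u|,|r|)>0.$$

Let $U=\sum a_jx_j^2$ and $V=\sum b_jy_j^2$, with independent standard normal $x_j,y_j$. Diagonalizing $B_1$ and $B_2$ separately shows that our sum is at most

$$\Psi(a,b)=\mathbf P(U<sV)+\mathbf P(V<sU).$$

The function $\Psi$ is homogeneous of degree zero. It is continuous on the compact set $a,b\ge0$, $|a|=|b|=1$. Take a maximizer on this set and delete its zero entries.

*Step 2: one of $a,b$ has a single entry.* Let $f(\lambda)=\mathbf P(H<0)$, where $H=\sum\lambda_jg_j^2$. On each open orthant, $f$ is the integral of a Gaussian density over a fixed cone, so it is smooth. It satisfies the classical Euler–Poisson–Darboux equations

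$$\partial_if-\partial_jf=2(\lambda_i-\lambda_j)\,\partial_i\partial_jf. \tag{11}$$

Indeed, let $\chi$ be smooth with bounded derivatives. By rotation invariance, $(g_i\partial_{g_j}-g_j\partial_{g_i})[g_ig_j\chi'(H)]$ has mean zero, which is (11) for $\mathbf E\chi(H)$. Now let $\chi$ tend boundedly to the indicator of $(-\infty,0)$, and pass to the limit in the sense of distributions.

Suppose that both $a$ and $b$ have at least two entries. By homogeneity, $(a,b)$ is a local maximizer on the hyperplane $|a|=|b|$. So for some $\mu$,

$$\partial_{a_i}\Psi=\mu,\qquad\partial_{b_l}\Psi=-\mu\qquad\text{for all }i,l.$$

By symmetry we may assume $\mu\le0$.

Since $\Psi=f(a,-sb)+f(-sa,b)$, equation (11) holds for $\Psi$ in any two variables $a_i,a_j$. If $a_i\ne a_j$, it gives $\partial_{a_i}\partial_{a_j}\Psi=0$. If $a_i=a_j$, differentiating it gives $4\partial_{a_i}\partial_{a_j}\Psi=(\partial_{a_i}-\partial_{a_j})^2\Psi\le0$. In both cases,

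$$\partial_{a_i}\partial_{a_j}\Psi\le0\qquad(i\ne j). \tag{12}$$

Next fix $i,l$ and put

$$A=-\partial_{a_i}\mathbf P(U<sV),\qquad B=\partial_{b_l}\mathbf P(U<sV),$$

$$A'=\partial_{a_i}\mathbf P(V<sU),\qquad B'=-\partial_{b_l}\mathbf P(V<sU).$$

These numbers are positive, because $U$ and $V$ have bounded, continuous, positive densities on $(0,\infty)$. Also $A'-A=B'-B=\mu$. Using this and (11),

$$2\partial_{a_i}\partial_{b_l}\Psi=\frac{sA-B}{a_i+sb_l}+\frac{sB'-A'}{b_l+sa_i}=-(1-s)\frac{a_i(sA+A')+b_l(sB'+B)}{(a_i+sb_l)(b_l+sa_i)}<0.$$

Euler's identity for $\partial_{a_i}\Psi$ reads

$$\sum_ja_j\partial_{a_j}\partial_{a_i}\Psi+\sum_lb_l\partial_{b_l}\partial_{a_i}\Psi=-\mu\ge0.$$

The signs just found force $\partial_{a_i}^2\Psi>0$ for every $i$. With (12), this gives $(\partial_{a_1}-\partial_{a_2})^2\Psi>0$, contradicting maximality.

As $\Psi$ is symmetric, we may now assume $V=y^2$, with $y$ standard normal.

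*Step 3: reduction to a chi-square variable.* Polar coordinates give Craig's formula

$$\mathbf P(y^2>t)=\frac2\pi\int_0^{\pi/2}e^{-t/(2\cos^2\phi)}\,d\phi.$$

Apply it to $\Psi=1+\mathbf P(y^2>U/s)-\mathbf P(y^2>sU)$. A change of variable yields

$$\Psi=1+\int_0^\infty K(\lambda)\,\mathbf Ee^{-\lambda U/2}\,d\lambda,\qquad K(\lambda)=\frac1{\pi\lambda}\left(\frac{\mathbf 1_{\lambda>1/s}}{\sqrt{s\lambda-1}}-\frac{\mathbf 1_{\lambda>s}}{\sqrt{\lambda/s-1}}\right).$$

The kernel $K$ is nonpositive below $1/s$ and nonnegative above it. Moreover,

$$\mathbf Ee^{-\lambda U/2}=\exp\Big(-\frac12\sum_ja_jh_\lambda(a_j)\Big),\qquad h_\lambda(t)=\frac{\log(1+\lambda t)}t=\int_0^\lambda\frac{dr}{1+rt}.$$

For $\lambda>\lambda'$, the function $h_\lambda$ is an increasing convex function of $h_{\lambda'}$. To see this, write

$$\frac{h_\lambda'(t)}{h_{\lambda'}'(t)}=1+\frac{\int_{\lambda'}^\lambda r\big(\frac{1+\lambda't}{1+rt}\big)^2dr}{\int_0^{\lambda'}r\big(\frac{1+\lambda't}{1+rt}\big)^2dr}.$$

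The numerator decreases in $t$ and the denominator increases, while $h_{\lambda'}$ decreases.

Choose $\nu\ge1$ with $h_{1/s}(1/\nu)=\sum a_jh_{1/s}(a_j)$. Let $U^*=\chi^2_\nu/\nu$, so that $\mathbf Ee^{-\lambda U^*/2}=\exp(-h_\lambda(1/\nu)/2)$. By Jensen's inequality with weights $a_j$,

$$\mathbf Ee^{-\lambda U/2}\le\mathbf Ee^{-\lambda U^*/2}\quad\text{for }\lambda>1/s,$$

and the reverse inequality holds for $\lambda<1/s$. In view of the signs of $K$, replacing $U$ by $U^*$ does not decrease $\Psi$.

*Step 4: conclusion.* The variable $y/\sqrt{U^*}$ has Student's distribution. Hence $\beta=\arctan(|y|/\sqrt{U^*})$ has a density proportional to

$$(1+t)(1+t/\nu)^{-(\nu+1)/2},\qquad t=\tan^2\beta.$$

The logarithmic derivative of this expression in $t$ is

$$\frac{(\nu-1)(1-t)}{2(1+t)(\nu+t)}.$$

So $|\beta-\pi/4|$ has a nonincreasing density on $[0,\pi/4]$. Therefore

$$\Psi\le\mathbf P\big(|\beta-\pi/4|>\pi/4-\theta\big)\le4\theta/\pi.\qquad∎$$

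## Appendix B. Proof of Theorem 3.2

We use the local method of Scheiderer [14], in a form close to that of Fawzi [9]. The quadratic form in Step 2 is an instance of the phenomenon classified in [3].

Write $\xi=(a_1,a_2,b_1,b_2)$ with $a_i,b_i\in\mathbf R^2$. Then $F\in\mathcal X_1$ if and only if

$$P_F(\xi):=\xi^TF\xi-2\|a_1\|\|b_1\|-2\|a_2\|\|b_2\|\ge0\quad\text{for all }\xi.$$

*Step 1: sums of squares.* Suppose $\mathcal X_1=\{F:\mathcal S(F,y)\succeq0\text{ for some }y\}$, with $\mathcal S$ affine. After restricting to the affine hull of the solution set and removing the common kernel, we may assume strict feasibility. For each $\xi$, SDP duality gives $B(\xi)\succeq0$ with

$$P_F(\xi)=\langle B(\xi),\mathbf{diag}(\mathcal S(F,y),1)\rangle$$

for all feasible $(F,y)$. The map $B$ can be chosen semialgebraic [4]. Thus every nonnegative $P_F$ is a sum of squares from the finite-dimensional space $\mathcal U$ spanned by the entries of $B^{1/2}$.

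These entries are analytic on a dense open set [4]. Pick a point of that set whose four components are nonzero. Rotate and rescale each component so that it becomes $(1,0)$. We conclude that, for some $c_1,c_2>0$, every nonnegative function

$$G(\xi)+\sum_ic_i(\|a_i\|-\|b_i\|)^2,\qquad G\text{ a quadratic form}, \tag{13}$$

is a sum of squares from $\mathcal U$.

*Step 2: a quadratic form.* Introduce coordinates by

$$a_i=(t_i+s_i,\ \alpha_i-\beta_i),\qquad b_i=(t_i-s_i,\ \alpha_i+\beta_i).$$

Then $\|a_i\|^2-\|b_i\|^2=4Q_i$, where $Q_i=t_is_i-\alpha_i\beta_i$. Let $\mathcal V=\{Q_1=Q_2=0\}$.

Let $e,e'$ have $t=s=0$, with $(\alpha_1,\beta_1,\alpha_2,\beta_2)$ equal to $(1,0,1,1)$ and $(0,1,1,-1)$, respectively. Then $Q_i(e)+Q_i(e')=0$, and the span of $e,e'$ meets $\mathcal V$ only at $0$.

Hence $ee^T+e'e'^T$ lies outside the closed convex cone generated by the matrices $\xi\xi^T$, $\xi\in\mathcal V$. Separating, and adding a small multiple of $\|\xi\|^2$, gives a quadratic form $G$ with

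$$G>0\ \text{ on }\mathcal V\setminus\{0\},\qquad G(e)+G(e')<0. \tag{14}$$

By compactness of the sphere, $G\ge-C\operatorname{dist}(\cdot,\mathcal V)^2$.

*Step 3: localization.* For $0<\epsilon\le1$, the map

$$T_\epsilon(t,\alpha,\beta,s)=(\epsilon^2t,\epsilon\alpha,\epsilon\beta,s)$$

is a contraction that preserves $\mathcal V$. Also $\operatorname{dist}(\xi,\mathcal V)^2=\frac12\sum(\|a_i\|-\|b_i\|)^2$. So, after multiplying $G$ by a small positive constant, the function (13) with $G\circ T_\epsilon$ in place of $G$ is nonnegative for every $\epsilon$.

For $u=(\alpha,\beta)\in\mathbf R^4$, let $\psi(u)\in\mathcal V$ be the point with $t_i=1$ and $s_i=\alpha_i\beta_i$. Put $g=G\circ\psi$. Since $T_\epsilon\psi(\epsilon u)=\epsilon^2\psi(u)$, Step 1 shows that $g(u)$ is a sum of squares of functions $f(\epsilon u)$ with $f\in\mathcal U\circ\psi$.

The germs at $0$ of $\mathcal U\circ\psi$ are analytic. Choose a basis $f_j$ of them whose lowest-order Taylor terms $p_j$, of degrees $d_j$, are linearly independent. Then $\epsilon^{-d_j}f_j(\epsilon u)\to p_j(u)$ uniformly on the unit ball.

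Integration over the ball shows that the Gram matrices representing $g$ in these bases are bounded. Passing to a limit, $g$ is a sum of squares of polynomials, necessarily of degree at most two.

*Step 4: contradiction.* The quartic part of $g$ vanishes wherever $\alpha_1\beta_1=\alpha_2\beta_2=0$. The quadratic parts of the squared polynomials vanish there too, so they are combinations of $\alpha_1\beta_1$ and $\alpha_2\beta_2$. Thus $g=G'\circ\psi$ for a positive semidefinite form $G'$ on the hyperplane $t_1=t_2$.

Among products of two of the monomials $1,\alpha_i,\beta_i,\alpha_i\beta_i$, the only coincidences are $1\cdot\alpha_i\beta_i=\alpha_i\cdot\beta_i$. Hence $G-G'$ is a combination of $Q_1,Q_2$ on that hyperplane. It follows that

$$G(e)+G(e')=G'(e)+G'(e')\ge0,$$

contradicting (14). ∎
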